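# THE EXACT PRICE OF TESTING MARGINAL HOMOGENEITY IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two high-dimensional samples are often compared by replacing the hypothesis that their distributions are equal with the weaker hypothesis that all their marginal distributions are equal. We ask what this replacement costs if the level must hold for every pair of copulas. We assume continuous marginals, comparable sample sizes $m\le n$, a diverging dimension $p$, and a level $\alpha\le1/8$. Power is minimized over alternatives that have independent coordinates and a summed Cramér–von Mises distance of at least $pt^2/(3m^2)$. The two hypotheses have the same limiting minimax power function if and only if $\lim p/n^2$ is at most an explicit constant, which is about $0.0756$ when $m=n$ and $\alpha=0.05$. When $p/n^2\to\infty$, the minimax power for the marginal hypothesis tends to $\min(1,\alpha e^t)$ for every fixed $t\ge2/3$. We also give an explicit critical value for the summed Cramér–von Mises statistic whose asymptotic level holds uniformly over all copulas, however fast $p$ grows. When $\lim p/n^2$ is finite, this test attains the minimax power at all local separations in dimensions up to the threshold, and at every fixed $t\ge\log(1/\alpha)$ in higher dimensions.

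**Key words and phrases:** Cramér–von Mises test, high dimension, marginal homogeneity, minimax power, phase transition, U-statistics.

## 1. Introduction

Let $\{\mathbf x_i,i=1,\dots,m\}$ and $\{\mathbf y_j,j=1,\dots,n\}$ be independent random samples from distributions $F$ and $G$ on $\mathbb R^p$, with marginals $F_k$ and $G_k$. The classical two-sample problem is to test

$$H_0:F=G.\tag{1.1}$$

For large $p$, Qiu, Xu and Zhu (2021) proposed testing instead

$$H_0:F_k=G_k\ \text{ for all }1\le k\le p.\tag{1.2}$$

With $N=m+n$ and $H_k=(mF_k+nG_k)/N$, their statistic estimates

$$Q\overset{\rm def}{=}\sum_{k=1}^p\int(F_k-G_k)^2\,dH_k .$$

Hypothesis (1.2) is much larger than (1.1), because the two copulas are arbitrary and may differ. The pooled sample is then not exchangeable. How much power must a test give up in order to be valid on all of (1.2)?

Existing results do not answer this question. The normal limit of Qiu, Xu and Zhu (2021) requires conditions on the dependence among the coordinates, as does the test of (1.2) by Cousido-Rocha, de Uña-Álvarez and Hart (2019). Zhu and Shao (2021) and Gao and Shao (2023) obtained high-dimensional limits for distance and kernel statistics under moment conditions on the kernel. The cross U-statistics of Kim and Ramdas (2024) are valid uniformly over classes defined by moment ratios. Blanchard and Fermanian (2021) allowed bounded Hilbert-valued data with unknown covariance. They bounded the separation distance from above up to constants, and gave lower bounds in the Gaussian setting. For a scalar mean, Bahadur and Savage (1956) showed that rare, unobserved values limit the power of valid tests, and Zhu and Duchi (2026) recently constructed valid and asymptotically optimal tests for nonnegative data. We know of no exact power theory for (1.2).

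An example of the Bahadur–Savage type shows that there is a cost. Let $\varepsilon=\tau/m$, and let $F^\tau$ and $G^0$ be uniform on $[\varepsilon,1]^p$ and $[0,1]^p$, respectively. This is an alternative with independent coordinates and $Q=p\tau^2/(3m^2)$. Now mix $F^\tau$ with the uniform law on $[0,\varepsilon]^p$, giving the latter weight $\varepsilon$. The mixture and $G^0$ satisfy (1.2). With probability $(1-\varepsilon)^m$, the added component is never sampled. Hence every test $\phi$ of level $\alpha$ for (1.2) satisfies

$$E_{F^\tau,G^0}(\phi)\le\alpha(1-\tau/m)^{-m}\to\alpha e^\tau .\tag{1.3}$$

In this paper, we show that the constraints (1.3) determine the cost exactly, in the ranges specified in Theorem 4. We assume continuous marginals, comparable sample sizes and $\alpha\le1/8$, and we minimize power over alternatives with independent coordinates. The cost is asymptotically zero up to an explicit constant multiple of $n^2$ coordinates, and positive beyond it. If $p/n^2\to\infty$, the detection boundary for (1.2) is $Q=p\log^2(1/\alpha)/(3m^2)$, whereas that for (1.1) has the smaller order $p^{1/2}/m$. The main difficulty is to construct a test that attains these bounds and is valid for all copulas. We do so through a limit theorem for bounded degenerate U-statistics on the event that the observed Gram matrix looks weakly dependent.

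Section 2 defines the test and states the results. Section 3 evaluates the constants, and Section 4 describes what remains open. Complete proofs follow in the Supplementary Material.

## 2. The Test Procedure

### 2.1. The statistic and its critical value

Let $\mathbf z_i=(Z_{i1},\dots,Z_{ip})^{\rm T}$, for $i=1,\dots,N$, be the pooled sample, with the $\mathbf x$ sample first. Let $R_{ik}$ be the rank of $Z_{ik}$ in coordinate $k$. Put $w_i=1$ for $i\le m$ and $w_i=-m/n$ otherwise, so that $\sum w_i=0$.

We write $\|\cdot\|$ for the norm of a vector or operator, and $\|\cdot\|_F$ for the Frobenius norm. For a symmetric matrix $\mathbf M$ with zero diagonal, define

$$U(\mathbf M)=\mathbf 1^{\rm T}\mathbf M\mathbf 1,\qquad S(\mathbf M)=2^{1/2}\|\mathbf M\|_F,\qquad\Delta(\mathbf M)=\|\mathbf M\|+\|\mathbf M\mathbf 1\|_\infty .$$

The U-centered matrix $\mathcal U\mathbf M$ (Székely and Rizzo (2014)) has zero diagonal and off-diagonal entries $M_{ij}-u_i-u_j$, where

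$$u_i=\frac{(\mathbf M\mathbf 1)_i}{N-2}-\frac{\mathbf 1^{\rm T}\mathbf M\mathbf 1}{2(N-1)(N-2)}.\tag{2.1}$$

The map $\mathcal U$ is the orthogonal projection onto such matrices with zero row sums. It annihilates additive terms of the form $a_i+a_j$. Define

$$\widehat{\mathbf B}\overset{\rm def}{=}\mathcal U\Big(\frac{-3}{2p(N-1)}\sum_{k=1}^p|R_{ik}-R_{jk}|\Big)_{i,j},\qquad\widehat{\mathbf A}\overset{\rm def}{=}(w_iw_j\widehat B_{ij}),$$

and let $\widehat U,\widehat S,\widehat\Delta$ be the values of $U,S,\Delta$ at $\widehat{\mathbf A}$.

The U-centered version of $(w_iw_j)$ is proportional to the usual two-sample weights $1/\{m(m-1)\}$, $1/\{n(n-1)\}$ and $-1/(mn)$. Thus, up to a nonrandom factor $1+O(1/N)$, we have $\widehat U=3m^2\widehat Q/p$. Here $\widehat Q$ is the statistic of Qiu, Xu and Zhu (2021), with the pooled sample serving as their third sample. See Curry, Dang and Sang (2018) for the univariate rank form.

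Let $z(a)=\Phi^{-1}(1-a)$, $\ell_\alpha=\log(1/\alpha)$, and $g(\tau)=\max(\tau^2,2\tau/3)$. For $x\ge0$, define

$$c_\alpha(x)\overset{\rm def}{=}\sup_{0\le\tau<\ell_\alpha}\{g(\tau)+x\,z(\alpha e^\tau)\}.$$

We show in Appendix C that, for $\alpha\le1/8$,

$$c_\alpha(x)=\sup_{0\le\tau<\ell_\alpha}\{\tau^2+x\,z(\alpha e^\tau)\}.\tag{2.2}$$

Put $\kappa=\min(N,p)$, and take any sequence $K\to\infty$ with $K\le\log\kappa$. Our test $\phi_\alpha$ rejects (1.2) when

$$\widehat U>c_\alpha(\widehat S)+K\widehat\Delta .\tag{2.3}$$

### 2.2. Notation

The signal and noise levels are

$$t=t(F,G)\overset{\rm def}{=}m(3Q/p)^{1/2},\qquad s\overset{\rm def}{=}\frac{mN}{n(5p)^{1/2}} .$$

Equip $\bigoplus_kL^2(H_k)$ with the inner product $\langle f,h\rangle=(3/p)\sum_k\int f_kh_k\,dH_k$. Let $V_i$ have components $V_{ik}(x)=I(Z_{ik}\le x)-H_k(x)$. Then $\|V_i\|\le1$, because $\int V_{ik}^2dH_k=\{u^3+(1-u)^3\}/3$ with $u=H_k(Z_{ik})$. Define

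$$W_i=V_i-EV_i,\qquad\xi_i=w_iW_i,\qquad\Sigma=\sum_i{\rm cov}(\xi_i).$$

The Gram matrix $\mathbf A$ of the $\xi_i$ has entries $a_{ij}=\langle\xi_i,\xi_j\rangle$ for $i\ne j$. The diagonal of a Gram matrix is always set to zero. We abbreviate $U(\mathbf A),S(\mathbf A),\Delta(\mathbf A)$ to $U,S,\Delta$, and put

$$v^2=E(U^2)=E(S^2),\qquad\eta=\{E\,{\rm tr}(\mathbf A^4)\}^{1/4}/v .$$

The requirement $\eta\to0$ is the analog of Conditions (C3)–(C4) of Qiu, Xu and Zhu (2021). We never impose it under the null hypothesis.

### 2.3. The asymptotic behavior of $\widehat U$

We first explain (2.3) informally. Under $(F^\tau,G^0)$, the statistic $\widehat U$ is approximately normal with mean $\tau^2$ and variance $s^2$. By (1.3), a valid critical value must be at least $\tau^2+s\,z(\alpha e^\tau)$ for each $\tau$. This leads to (2.2).

For the converse, the term $K\widehat\Delta$ confines rejection under the null to samples in which $\Delta$ is small. Such a sample may come from a strongly dependent population if certain rare events have failed to occur. Their absence biases $U$. There are two kinds of rare events:

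- A single observation can be aligned with many others. If $\tau_1$ of these are expected, their absence creates a bias of at most $\tau_1^2$.
- Two observations can be aligned with each other. If $\tau_2$ such pairs are expected, their absence creates a bias of at most $2\tau_2/3$.

Both kinds are absent with probability about $e^{-\tau_1-\tau_2}$, and the remaining fluctuation is Gaussian. Proposition 1 makes this precise.

### 2.4. The size and power of the test

All limits are taken as $N\to\infty$, under the following condition.

**(C1)** All marginal distribution functions are continuous, $p\to\infty$, $m\le n$, and $m/N$ has a positive limit.

The next result concerns general Hilbert-valued variables. We write $\mathcal Z$ for a standard normal variable.

**Proposition 1.** *Let $m$ and $n$ be as in (C1). For each $N$, let $\xi_1,\dots,\xi_N$ be any independent centered elements of a separable Hilbert space, identically distributed within each of the groups $i\le m$ and $i>m$. Suppose that $\|\xi_i\|\le\rho_N\le1$, $\rho_N\to\rho$, and $E(U^2)\le1$. Let $\delta_N\to0$ and $\mathcal G=\{\Delta\le\delta_N\}$, and suppose that $\liminf{\rm pr}(\mathcal G)>0$. Then there are a subsequence and constants $\tau\ge0$, $\sigma\ge0$ and $\theta\le\rho^2g(\tau)$ such that, for every closed $\mathcal C\subset\mathbb R^2$,*

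$$\limsup{\rm pr}\{\mathcal G,\ (U,S)\in\mathcal C\}\le e^{-\tau}\,{\rm pr}\{(\theta+\sigma\mathcal Z,\sigma)\in\mathcal C\}.$$

**Theorem 1.** *Under (C1), for every $\alpha\in(0,1)$, we have $\limsup\,\sup E_{F,G}(\phi_\alpha)\le\alpha$. The supremum is over all pairs with continuous marginals that satisfy (1.2).*

The following theorem allows dependent coordinates under the alternative.

**Theorem 2.** *Assume (C1), and let $\alpha\in(0,1)$.*

*(i) If $t^2/\{K^2(1+v)\}\to\infty$, then $E(\phi_\alpha)\to1$.*

*(ii) If $K^2\eta\to0$, $\liminf v>0$ and $t^2=O(v)$, then $E(\phi_\alpha)=\Phi[\{t^2-c_\alpha(v)\}/v]+o(1)$.*

### 2.5. The minimax power

Let $\mathcal P(t_0)$ consist of the pairs of product distributions with continuous marginals and $t(F,G)\ge t_0$. Define

$$\beta_1(t_0)=\sup_\phi\ \inf_{(F,G)\in\mathcal P(t_0)}E_{F,G}(\phi),$$

where the supremum is over all randomized tests of level $\alpha$ for (1.1) with continuous marginals. Define $\beta_2(t_0)$ in the same way for (1.2). We first find the benchmark $\beta_1$.

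**Theorem 3.** *Under (C1), if $\alpha\in(0,1)$ and $t_0^2/s\to\omega\in(0,\infty)$, then $\beta_1(t_0)\to\Phi\{\omega-z(\alpha)\}$. The one-sided permutation test based on $\widehat U$ attains this limit.*

Define

$$s_\alpha\overset{\rm def}{=}\sup_{0<\tau<\ell_\alpha}\frac{\tau^2}{z(\alpha)-z(\alpha e^\tau)}\in(0,\infty).$$

By (2.2), when $\alpha\le1/8$, we have $c_\alpha(x)=xz(\alpha)$ if and only if $x\ge s_\alpha$.

**Theorem 4.** *Assume (C1), $\alpha\le1/8$, and $s\to s_0\in[0,\infty]$.*

*(i) If $s_0\ge s_\alpha$ and $t_0^2/s\to\omega\in(0,\infty)$, then $\beta_2(t_0)\to\Phi\{\omega-z(\alpha)\}$.*

*(ii) If $0<s_0<s_\alpha$, let $\tau_0<\ell_\alpha$ attain the supremum in (2.2) at $x=s_0$. For every fixed $t_0\ge\tau_0$,*

$$\beta_2(t_0)\to\Phi\Big\{\frac{t_0^2-c_\alpha(s_0)}{s_0}\Big\}<\lim\beta_1(t_0).$$

*(iii) If $s_0=0$, then $\beta_2(t_0)\to\min(1,\alpha e^{t_0})$ for every fixed $t_0\ge2/3$, and $\beta_2(t_0)\to\alpha$ whenever $t_0\to0$.*

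*The test $\phi_\alpha$ attains the limits in (i) and (ii), and the limit in (iii) when $t_0>\ell_\alpha$.*

Thus, to first order, replacing (1.1) with (1.2) costs no minimax power exactly when

$$p\le\frac{m^2(1+m/n)^2}{5s_\alpha^2}.\tag{2.4}$$

Beyond this dimension, the usual calibrations are invalid for (1.2).

**Corollary 1.** *Under the conditions of Theorem 4, suppose that $s_0<s_\alpha$. Consider the permutation test based on $\widehat U$, or the test that rejects when $\widehat U>z(\alpha)\widehat S$. If $s_0>0$, the lower limit of its size over (1.2) is at least*

$$\sup_{\tau>0}e^{-\tau}\Phi\{\tau^2/s_0-z(\alpha)\}>\alpha .$$

*If $s_0=0$, its size tends to one.*

## 3. Numerical Illustration

For $\alpha=0.05$, a one-dimensional maximization gives $s_\alpha\approx3.253$. When $m=n$, (2.4) becomes $p\le0.0756\,n^2$, approximately. Table 1 evaluates the limiting formulas; it does not report simulations.

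Table 1. Limiting quantities for $m=n$ and $\alpha=0.05$, rounded.

| $p/n^2$ | $s$ | critical value $c_\alpha(s)/s$ | size bound in Corollary 1 |
|---|---|---|---|
| $0.0756$ | $3.253$ | $1.645$ | $0.05$ |
| $1/5$ | $2.0$ | $3.00$ | $0.09$ |
| $5/9$ | $1.2$ | $5.68$ | $0.14$ |
| $20/9$ | $0.6$ | $12.8$ | $0.24$ |

Qiu, Xu and Zhu (2021) used $m=n=30$ in their simulations, for which the threshold is about $68$ coordinates. The last two rows correspond to their choices $p=500$ and $p=2000$. Their limit theorem restricts the dependence, and the table indicates how much the normal critical value relies on that restriction.

## 4. Conclusion

For $\alpha\le1/8$ and alternatives with independent coordinates, marginal homogeneity can be tested as efficiently as full homogeneity up to the dimension (2.4), and no further. In the ranges of Theorem 4, the summed Cramér–von Mises statistic yields a minimax test on both sides of this threshold, once its critical value is corrected.

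Two questions remain open. First, we have not determined $\beta_2(t_0)$ for $t_0<\tau_0$ in case (ii), or for fixed $t_0<2/3$ in case (iii). In the latter case, our proof places its limit points between $\alpha\exp(3t_0^2/2)$ and $\alpha\exp(t_0)$. Second, our guarantees are asymptotic. The term $K\widehat\Delta$ may be substantial at moderate sample sizes, and a sharp finite-sample version of (2.3) would be useful.

## Supplementary Material

Below, $C$ denotes constants that do not depend on $N$, $p$, $F$ or $G$. After transforming each coordinate, we may take every $H_k$ to be uniform on $[0,1]$. Then $F_k$ and $G_k$ have densities bounded by $C$.

### A. Reduction to the Gram matrix

**Lemma 1.** *For every sequence of pairs $(F,G)$,*

$$|\widehat U-t^2-U|+\|\widehat{\mathbf A}-\mathbf A\|_F+|\widehat\Delta-\Delta|=O_p\{N^{-1/6}(1+v+t^2)+t\|\Sigma\|^{1/2}\}.$$

*For product distributions, the first term on the right can be replaced by $\kappa^{-1/4}(s+t^2)$.*

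*Proof.* **Step 1: an identity.** Define the trilinear form $T(f,f',h)=(3/p)\sum_k\int f_kf_k'\,dh_k$. We have

$$|R_{ik}-R_{jk}|=\sum_{r=1}^N\{V_{ik}(Z_{rk})-V_{jk}(Z_{rk})\}^2 .$$

Up to additive terms, $-|R_{ik}-R_{jk}|/2$ therefore equals $\sum_rV_{ik}(Z_{rk})V_{jk}(Z_{rk})$. Again up to additive terms, the summands $r=i$ and $r=j$ total $-\max(Z_{ik},Z_{jk})$, and so does $\int V_{ik}V_{jk}\,dx$. Hence $\widehat{\mathbf B}=\mathcal U(\mathbf B+\mathbf E)$, where, for $i\ne j$,

$$B_{ij}=\langle V_i,V_j\rangle,\qquad E_{ij}=(N-1)^{-1}\sum_{r\ne i,j}T(V_i,V_j,V_r).$$

**Step 2: the centering.** For a random matrix, define the seminorm

$$[\mathbf M]^2=\sup_{\mathbf a,\mathbf b\in[-1,1]^N}E\{\|\mathbf M\|_F^2+\|\mathbf M\mathbf b\|^2+(\mathbf a^{\rm T}\mathbf M\mathbf b)^2\}.$$

Let $[\mathbf M]_w$ be the version with $\mathbf a=\mathbf b=\mathbf w$. In (2.1), $\|\mathbf u\|\le C\|\mathbf M\mathbf 1\|/N$ and $\mathbf u^{\rm T}\mathbf w=\mathbf w^{\rm T}\mathbf M\mathbf 1/(N-2)$. The matrix $\mathbf M'=\mathbf M-\mathcal U\mathbf M$ satisfies

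$$\|\mathbf M'\|_F\le2N^{1/2}\|\mathbf u\|,\qquad(\mathbf M'\mathbf w)_i=\mathbf u^{\rm T}\mathbf w-2u_iw_i,\qquad\mathbf w^{\rm T}\mathbf M'\mathbf w=-2\sum u_iw_i^2 .$$

Thus $[\mathbf M']_w\le CN^{-1/2}[\mathbf M]$, and

$$[\widehat{\mathbf B}-\mathbf B]_w\le C[\mathbf E]+CN^{-1/2}[\mathbf B].\tag{A.1}$$

Put $D_k=F_k-H_k$, so that $V_i=W_i+w_iD$. Let $q_k=\int D_k^2\,dx$ and $\bar q=p^{-1}\sum q_k\le Ct^2/N^2$. Considering pairs within a sample shows that $\|{\rm cov}(W_i)\|_F\le Cv/N$. Expanding $B_{ij}$ now gives

$$[\mathbf B]^2\le C(v^2+vt^2+t^4).\tag{A.2}$$

**Step 3: the remainder.** Suppose that $M_{ij}=\sum_{r\ne i,j}\psi_{ijr}$, where $\psi_{ijr}$ depends only on the observations in $l$ prescribed positions of $(i,j,r)$, and is centered in each of them. Two summands are uncorrelated unless they involve the same $l$ observations. There are at most $CN^{6-l}$ such pairs, so $[\mathbf M]^2\le CN^{6-l}\max E(\psi_{ijr}^2)$.

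Expand $E_{ij}$ using $V_i=W_i+w_iD$ and $\sum_{r\ne i,j}w_r=-(w_i+w_j)$. Because $T(D,D,D)=0$, we obtain

$$[\mathbf E]^2\le C(N\theta_1+N^2\theta_2+N^3\theta_3+\theta_4+N\theta_5).\tag{A.3}$$

Here $\theta_1,\dots,\theta_5$ are the largest second moments, over distinct indices, of $T(W_i,W_j,W_r)$, $T(W_i,D,W_r)$, $T(D,D,W_r)$, $T(W_i,W_j,D)$ and $T(W_i,D,D)$, respectively.

A $C$-Lipschitz function on $[0,1]$ that vanishes at both ends satisfies $\|f\|_\infty^3\le C\int f^2$. Hence $\|D_k\|_\infty\le Cq_k^{1/3}$ and $E\{D_k^4(Z_{rk})\}\le Cq_k^{5/3}$. Let $c_{kl}(x,y)=E\{W_{ik}(x)W_{il}(y)\}$. The same inequality in $y$, followed by Jensen's inequality, gives

$$E\{c_{kl}^2(Z_{rk},Z_{rl})\}\le C\int\sup_yc_{kl}^2(x,y)\,dx\le C\Big(\iint c_{kl}^2\Big)^{2/3}.$$

Since $9p^{-2}\sum_{k,l}\iint c_{kl}^2=\|{\rm cov}(W_i)\|_F^2$, the average of the left side over $(k,l)$ is at most $C(v/N)^{4/3}$.

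Now $T(f,f',W_r)$ is the centered version of $(3/p)\sum_kf_k(Z_{rk})f_k'(Z_{rk})$. Expanding the square of this sum and using the Cauchy–Schwarz and Jensen inequalities yields

$$\theta_1\le C(v/N)^{4/3},\qquad\theta_2\le C(v/N)^{2/3}\bar q^{5/6},\qquad\theta_3\le C\bar q^{5/3}.$$

Integration by parts gives $\theta_4\le C\bar q^{2/3}$ and $\theta_5\le C\bar q^{4/3}$. Thus $[\mathbf E]^2\le CN^{-1/3}(1+v+t^2)^2$.

For product distributions, each of the five variables is a sum of independent centered terms over $k$. Therefore $\theta_1,\theta_4,\theta_5\le C/p$ and $\theta_2,\theta_3\le C\bar q/p$. Likewise, $v\le Cs$. Then (A.3) gives $[\mathbf E]^2\le C(s^2/N+st^2/p^{1/2})$.

**Step 4: the mean.** Put $b_i=w_i^2/\sum_jw_j^2$ and $\mu_0=(\sum_jw_j^2)D$, so that $\|\mu_0\|=t$. With $y_i=\langle\xi_i,\mu_0\rangle$,

$$w_iw_jB_{ij}-a_{ij}=b_jy_i+b_iy_j+b_ib_jt^2 .$$

The $y_i$ are independent and centered, and $\sum E(y_i^2)\le t^2\|\Sigma\|$. The first two terms thus contribute $O_p(t\|\Sigma\|^{1/2})$ to the total sum, the Frobenius norm and the largest row sum. The last term contributes $t^2+O(t^2/N)$ to the total sum, and $O(t^2/N)$ to the other two. Combining these bounds with (A.1) and (A.2) proves the lemma. ∎

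We use the following theorem of de Jong (1987). Let $a_{ij}=a_{ji}$ be a function of the $i$th and $j$th of $N$ independent variables, centered in each of them, and let $v^2={\rm var}(\sum_{i\ne j}a_{ij})$. Suppose that the sums of $E(a_{ij}^4)$, $E(a_{ij}^2a_{ik}^2)$ and $E(a_{ij}a_{jk}a_{kl}a_{li})$ over distinct indices are all $o(v^4)$. Then $\sum_{i\ne j}a_{ij}/v$ is asymptotically standard normal.

The quantity $E\,{\rm tr}(\mathbf A^4)$ is a positive combination of these three sums, and ${\rm tr}(\mathbf A^4)\ge\sum_i(\sum_ja_{ij}^2)^2$. It therefore suffices that $E\,{\rm tr}(\mathbf A^4)=o(v^4)$.

**Lemma 2.** *We have $|U|+S+\Delta=O_p(v)$, $\|\Sigma\|\le Cv$, and*

$$E(\Delta^4)+{\rm var}(S^2)+\|\Sigma\|^4\le CE\,{\rm tr}(\mathbf A^4).$$

*If $\eta\to0$, then $U/v$ is asymptotically standard normal and $S/v\to1$ in probability.*

*Proof.* The first two claims follow from the orthogonality of the $a_{ij}$ and from $\|{\rm cov}(W_i)\|_F\le Cv/N$. Conditioning on $\xi_i$ gives $E(\sum_ja_{ij})^4\le3E(\sum_ja_{ij}^2)^2$. Together with $\|\mathbf A\|^4\le{\rm tr}(\mathbf A^4)$, this bounds $E(\Delta^4)$. The Efron–Stein inequality gives ${\rm var}(S^2)\le C\sum_iE(\sum_ja_{ij}^2)^2$. Passing to the principal submatrix of the first sample gives

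$$E\,{\rm tr}(\mathbf A^4)\ge m(m-1)(m-2)(m-3)\,{\rm tr}\{{\rm cov}(\xi_1)^4\}.$$

The same holds for the second sample, which bounds $\|\Sigma\|^4$. The last claim follows from the variance bound and de Jong's theorem. ∎

**Lemma 3.** *Along every sequence of pairs of product distributions, $K\widehat\Delta=o_p(s+t^2)$.*

*(a) If $t^2/s\to\infty$, then $\widehat U=t^2\{1+o_p(1)\}$ and $\widehat S=o_p(t^2)$.*

*(b) If $t^2=O(s)$, then $(\widehat U-t^2)/s$ is asymptotically standard normal. Moreover, $\widehat S/s$ and $2^{1/2}(m/n)\|\widehat{\mathbf B}\|_F/s$ tend to one in probability.*

*Proof.* Each ${\rm cov}(\xi_i)$ is block diagonal, with $p$ blocks of trace at most $C/p$. Also, $E(a_{ij}^4)\le C/p^2$. Therefore

$$E\,{\rm tr}(\mathbf A^4)\le C(N^4/p^3+N^3/p^2)\le Cs^4/\kappa .$$

By Lemma 2, both $\Delta$ and the error in Lemma 1 are $O_p\{\kappa^{-1/8}(s+t^2)\}$. This proves the first claim and (a).

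In case (b), $\bar q\to0$. We have $c_{kk}(x,y)=\min(x,y)-xy+O(q_k^{1/3})$ and $\iint\{\min(x,y)-xy\}^2=1/90$. Hence $E\langle W_i,W_j\rangle^2=\{1+o(1)\}/(10p)$ for $i\ne j$. Since $\sum w_i^2=mN/n$, it follows that $v/s\to1$, and Lemma 2 applies. The claim about $\widehat{\mathbf B}$ follows from the same mean and variance bounds for $\sum_{i\ne j}\langle W_i,W_j\rangle^2$. ∎

### B. Proof of Proposition 1

The next lemma says that the entries of a Gram matrix behave as if independent when the covariance operator is small. It is related to the Poisson limits of Dabrowski et al. (2002). Its last step is the conditioning argument of Jakubowski (1986).

**Lemma 4.** *Let $\zeta_1,\dots,\zeta_N$ be independent, centered and uniformly bounded. Suppose that $\Gamma=\sum{\rm cov}(\zeta_i)$ satisfies ${\rm cov}(\zeta_i)\preceq C\Gamma/N$, $\|\Gamma\|_F\le C$ and $\|\Gamma\|\to0$. Let $f$ be a fixed measurable complex function with $|f|\le1$ and $|f(x)-1-{\rm i}ux|\le Cx^2$, for some real $u$. Then*

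$$E\prod_{i<j}f(\langle\zeta_i,\zeta_j\rangle)-\exp\Big[\sum_{i<j}E\{f(\langle\zeta_i,\zeta_j\rangle)-1\}\Big]\to0 .$$

*Proof.* The sum in the exponent is bounded, so we may assume that it converges to some $\lambda$. Let $P_j$ be the law of $\zeta_j$, $\nu=\sum_jP_j$, and $\nu_i=\sum_{j>i}P_j$. Put $\epsilon=\|\Gamma\|$ and $q(x)=\langle x,\Gamma x\rangle$. Then $q\le C\epsilon$ on the support of $\nu$, and $\int q\,dP_j\le C/N$.

Write $h=f-1$, $h_i(x)=h(\langle\zeta_i,x\rangle)$, $b_i(x)=Eh_i(x)$ and $\bar h_i=h_i-b_i$. For fixed $x$, we have $\sum|b_i|+\sum E|h_i|^2\le Cq(x)$. Expand $\prod_{i<j}(1+b_i+\bar h_i)$ into products of distinct $\bar h_i$. These products are orthogonal, and their coefficients are $1+O\{q(x)\}$. The products of degree $l$ have total second moment at most $\{Cq(x)\}^l/l!$. Consequently,

$$\prod_{i<j}(1+h_i)=1+\sum_{i<j}b_i+\sum_{i<j}\bar h_i+\sum_{i<l<j}\bar h_i\bar h_l+r_j,\qquad E|r_j(x)|^2\le Cq(x)^3.\tag{B.1}$$

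Let $Y_j=\prod_{i<j}f(\langle\zeta_i,\zeta_j\rangle)$ and $\Psi_j=E(Y_j\mid\zeta_1,\dots,\zeta_{j-1})$. Integrating (B.1) with respect to $P_j$ and summing over $j$ gives

$$\sum_j(\Psi_j-1)=\lambda+\sum_i\int\bar h_i\,d\nu_i+\sum_{i<l}\int\bar h_i\bar h_l\,d\nu_l+o_p(1).$$

Since $|\int h_i\,d\nu_i|\le Cq(\zeta_i)$, the first sum on the right has variance at most $C\epsilon$.

For the second sum, let $\mathcal H$ be the operator on $L^2(\nu)$ with kernel $h(\langle x,y\rangle)$. The kernel $\langle x,y\rangle$ has operator norm $\epsilon$. By the Schur test, a kernel bounded by $C\langle x,y\rangle^2$ has norm at most $C\epsilon$. Thus $\|\mathcal H\|\le C\epsilon$. The terms of the second sum are orthogonal, and centering does not increase their second moments. Its variance is therefore at most

$$\sum_{i<l}E\Big|\int h_ih_l\,d\nu_l\Big|^2\le\|\mathcal H\|^2\sum_lE\int|h_l|^2d\nu\le C\epsilon^2 .$$

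Next, $|\int h_i\,dP_j|\le Cq(\zeta_i)/N$. The other terms in (B.1), apart from the leading one, have $L^2$ norm at most $Cq(x)$. Hence $E|\Psi_j-1|^2\le C/N^2$, and $\prod\Psi_j\to e^\lambda$ in probability.

Stop the product $\prod_j(Y_j/\Psi_j)$ just before $|\prod_j\Psi_j|$ first falls below $|e^\lambda|/2$. This rule is predictable, so the stopped product is a bounded martingale with mean one. Since $|\Psi_j|\le1$, the probability of stopping tends to zero. It follows that $E\prod Y_j\to e^\lambda$. ∎

We now prove the proposition, passing to subsequences freely. Let $\nu$ be the sum of the laws of the $\xi_i$, so that $\Sigma=\int x\otimes x\,d\nu$. The two-group structure gives $\|\Sigma\|_F\le C$ and ${\rm cov}(\xi_i)\preceq C\Sigma/N$. We may assume that the space is infinite dimensional.

**Step 1: isolating the rare observations.** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, so that $\lambda_j\le Cj^{-1/2}$. We may assume that $\lambda_j\to\bar\lambda_j$ for each $j$, where $\sum\bar\lambda_j^2<\infty$. Choose $J\to\infty$ such that $\sum_{j\le J}(\lambda_j-\bar\lambda_j)^2\to0$. Then choose $d\to\infty$ so slowly that

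$$d^k(\delta_N+J^{-1}+N^{-1})\to0\quad\text{for every fixed }k.\tag{B.2}$$

Let $\Pi$ be the projection onto the first $d$ eigenvectors, and define

$$O=\{x:\|\Pi x\|>1/d\},\qquad\Gamma=\int_{O^c}x\otimes x\,d\nu,\qquad\Sigma_O=\Sigma-\Gamma .$$

By Markov's inequality, ${\rm tr}(\Sigma_O)\le\nu(O)\le Cd^3$.

We claim that $\|\Gamma\|\to0$. Take any sequence of unit vectors $u$ in the range of $\Pi$, and set $y_i=\langle u,\xi_i\rangle I(\xi_i\notin O)$. Then

$$\sum E(y_i\xi_i)=\Gamma u,\qquad\|E(y_i\xi_i)\|\le C/N,\qquad{\rm cov}(y_i\xi_i)\preceq C\Sigma/(Nd^2).$$

The Hoeffding decomposition gives

$$\mathbf y^{\rm T}\mathbf A\mathbf y=\sum_{i\ne j}\langle y_i\xi_i,y_j\xi_j\rangle=\|\Gamma u\|^2+o_p(1).$$

On $\mathcal G$, the left side is at most $\delta_N\|\mathbf y\|^2=o_p(1)$. Because $\liminf{\rm pr}(\mathcal G)>0$, we obtain $\|\Gamma\Pi\|\to0$. The compression of $\Gamma$ to the kernel of $\Pi$ has norm at most $\lambda_{d+1}\to0$. This proves the claim.

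Both $\Gamma$ and $\Sigma_O$ are dominated by $\Sigma$. By von Neumann's trace inequality,

$${\rm tr}(\Sigma_O\Gamma)\le\sum_{j\le J}\lambda_j\min(\lambda_j,\|\Gamma\|)+Cd^3\lambda_{J+1}\to0,\tag{B.3}$$

where we used dominated convergence and (B.2).

**Step 2: removing them.** Let $\pi_i={\rm pr}(\xi_i\in O)\le Cd^3/N$. Draw $\xi_i'$ and $\xi_i''$ from the law of $\xi_i$ conditioned on $O^c$ and on $O$, respectively; if $\pi_i=0$, put $\xi_i''=0$. Include $i$ in a random set $\mathcal I$ with probability $\pi_i$. All these draws are independent. We may take $\xi_i=\xi_i''$ for $i\in\mathcal I$, and $\xi_i=\xi_i'$ otherwise. Note that $|\mathcal I|=O_p(d^3)$.

Put $\mu_i=E\xi_i'$, $L=\sum\xi_i'$ and $\mu=-\int_Ox\,d\nu$. Since $E\xi_i=0$,

$$\|\mu_i\|\le Cd^3/N,\qquad\|EL-\mu\|\le Cd^6/N,\qquad E(\xi_i'\otimes\xi_i')\preceq C\Gamma/N.\tag{B.4}$$

Let $\mathbf A'$ be the Gram matrix of the $\xi_i'$. It is independent of $\mathcal I$, and each of its row sums and row norms has second moment at most $Cd^6/N$. On $\mathcal G$, the row sums and row norms of $\mathbf A$ are bounded by $\delta_N$. The two matrices agree outside the rows and columns in $\mathcal I$. By (B.2),

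$$I(\mathcal G)\{|U-U(\mathbf A')|+\|\mathbf A-\mathbf A'\|_F\}=o_p(1).\tag{B.5}$$

For $i\in\mathcal I$,

$$\langle\xi_i'',L\rangle=\sum_{j\notin\mathcal I}a_{ij}+\sum_{j\in\mathcal I}\langle\xi_i'',\xi_j'\rangle .$$

On $\mathcal G$, the first sum is bounded by $(1+|\mathcal I|)\delta_N$. Each term in the second sum has second moment at most $C/N$. Therefore, outside an event of probability $o(1)$, $\mathcal G$ implies that no $\xi_i''$ with $i\in\mathcal I$ belongs to

$$\mathcal V=\{x\in O:|\langle x,L\rangle|>d^{-4}\}.$$

Given all the $\xi_j'$, this has probability at most $e^{-\nu(\mathcal V)}$. Thus, for any events $\mathcal A$ determined by the $\xi_j'$,

$${\rm pr}(\mathcal G\cap\mathcal A)\le E\{e^{-\nu(\mathcal V)}I(\mathcal A)\}+o(1).\tag{B.6}$$

We next bound $\nu(\mathcal V)$ from below. Split the integral $\langle\mu,L\rangle=-\int_O\langle x,L\rangle\,d\nu$ over $O\setminus\mathcal V$ and $\mathcal V$. The Cauchy–Schwarz inequality gives

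$$\langle\mu,L\rangle\le C/d+\rho_N\|\mu\|\,\nu(\mathcal V)+\nu(\mathcal V)^{1/2}\langle L-\mu,\Sigma_O(L-\mu)\rangle^{1/2}.$$

By (B.3) and (B.4), the last inner product is $o_p(1)$, and the left side is $\|\mu\|^2+o_p(\|\mu\|)$. Let $\|\mu\|\to a\in[0,\infty]$. If $a>0$, then

$$\|\mu\|\le\{\rho+o_p(1)\}\nu(\mathcal V)+o_p(1).$$

If $a=\infty$, or if $a>0$ and $\rho=0$, then (B.6) forces ${\rm pr}(\mathcal G)\to0$, a contradiction. Hence

$$a=\rho\tau_1\quad\text{and}\quad\nu(\mathcal V)\ge\tau_1-o_p(1)\tag{B.7}$$

for some finite $\tau_1\ge0$. We take $\tau_1=0$ when $a=0$.

**Step 3: recentering.** Let $\mathbf A^\circ$ be the Gram matrix of $\zeta_i=\xi_i'-\mu_i$, and put $U^\circ=U(\mathbf A^\circ)$ and $S^\circ=S(\mathbf A^\circ)$. By (B.4) and $\|\Gamma\|\to0$, we have $\|\mathbf A'-\mathbf A^\circ\|_F=o_p(1)$ and

$$U(\mathbf A')-U^\circ=2\sum_i\langle\zeta_i,EL-\mu_i\rangle+\|EL\|^2-\sum_i\|\mu_i\|^2=a^2+o_p(1).$$

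Fix $\gamma,\gamma'>0$, and let $\mathcal C'$ be the closed $\gamma'$-neighborhood of $\mathcal C$. By (B.5)–(B.7),

$${\rm pr}\{\mathcal G,(U,S)\in\mathcal C\}\le e^{-\tau_1}{\rm pr}\{\max|a^\circ_{ij}|\le\gamma,\ (a^2+U^\circ,S^\circ)\in\mathcal C'\}+o(1).\tag{B.8}$$

**Step 4: the rare pairs.** The measures $\sum_{i<j}x^2\,{\rm pr}(a^\circ_{ij}\in dx)$ have bounded mass. We may assume that they converge weakly to a measure $\Lambda$ on $[-\rho^2,\rho^2]$. Choose $\gamma$ such that $\Lambda\{\pm\gamma\}=0$, and apply Lemma 4 with

$$f(x)=\exp(2{\rm i}ux+4{\rm i}u'x^2)\,I(|x|\le\gamma).$$

The Fourier transform of the law of $(U^\circ,S^{\circ2})$, restricted to $\{\max|a_{ij}^\circ|\le\gamma\}$, converges to

$$\exp\Big[\int\{f(x)-1-2{\rm i}ux\}x^{-2}\,d\Lambda(x)\Big],\tag{B.9}$$

where the integrand is defined at zero by continuity. By Lévy's continuity theorem, these restricted laws converge weakly to a measure of mass $\exp(-\int_{|x|>\gamma}x^{-2}d\Lambda)$.

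Let $d\Lambda_0=x^{-2}I(x\ne0)\,d\Lambda$. By (B.8) with $\mathcal C=\mathbb R^2$, the total mass $\tau_2$ of $\Lambda_0$ is finite. As $\gamma\downarrow0$, (B.9) tends to $e^{-\tau_2}$ times the characteristic function of $(\theta'+\sigma\mathcal Z,\sigma^2)$, where

$$\sigma^2=4\Lambda\{0\},\qquad\theta'=-2\int x\,d\Lambda_0 .$$

In (B.8), let $N\to\infty$, then $\gamma\downarrow0$, and then $\gamma'\downarrow0$. The portmanteau theorem gives the asserted inequality, with $\tau=\tau_1+\tau_2$ and $\theta=\rho^2\tau_1^2+\theta'$.

It remains to bound $\theta'$. We use positive definiteness, in the manner of Delsarte, Goethals and Seidel (1977). Since $\|E\zeta_i^{\otimes3}\|^2\le C\|{\rm cov}(\zeta_i)\|_F^2\le C/N^2$,

$$\sum_{i\ne j}E(a_{ij}^{\circ3})=\Big\|\sum_iE\zeta_i^{\otimes3}\Big\|^2-\sum_i\|E\zeta_i^{\otimes3}\|^2\ge-C/N .$$

Hence $\int x^3d\Lambda_0\ge0$. If $\rho>0$, integrate the inequality $4y^3-3y\le1$, valid on $[-1,1]$, at $y=x/\rho^2$. This gives $\theta'\le2\rho^2\tau_2/3$, which also holds trivially if $\rho=0$. Finally,

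$$\tau_1^2+2\tau_2/3\le\tau\max(\tau,2/3)=g(\tau).\qquad∎$$

### C. Proofs of (2.2) and Theorems 1 and 2

The function $c_\alpha$ is convex and satisfies

$$xz(\alpha)\le c_\alpha(x)\le g(\ell_\alpha)+xz(\alpha).\tag{C.1}$$

It is therefore Lipschitz on $[x_0,\infty)$ for every $x_0>0$.

*Proof of (2.2).* Let $h$ be the standard normal hazard function, which is increasing, and put $z_0=z(\alpha)$ and $h_0=h(z_0)$. Differentiation gives $z(\alpha e^\tau)\le z_0-\tau/h_0$. Only $\tau\le2/3$ needs attention, and there

$$2\tau/3+xz(\alpha e^\tau)\le xz_0+\tau(2/3-x/h_0).$$

If $x\ge2h_0/3$, the right side is at most $xz_0$, the value at $\tau=0$ in (2.2). Otherwise, by linearity in $x$, it is at most $\max(4/9,2h_0z_0/3)$.

Put $\ell=\log\{1/(2\alpha)\}\ge\log4>4/3$. The function $y/h(y)=\int_0^\infty\exp\{-u-u^2/(2y^2)\}\,du$ increases on $(0,\infty)$. Hence $\ell=\int_0^{z_0}h\ge h_0z_0/2$. It follows that $\max(4/9,2h_0z_0/3)\le4\ell/3\le\ell^2$, and $\ell^2$ is the value at $\tau=\ell$ in (2.2). ∎

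*Proof of Theorem 1.* Suppose that $E(\phi_\alpha)\to\alpha^*>\alpha$ along a sequence of null pairs. Here $t=0$ and $\|\xi_i\|\le1$. Put $b=\max(1,v)$, and replace $\xi_i$ with $\xi_i/b^{1/2}$. We may assume that $\rho_N=b^{-1/2}\to\rho$. By Lemma 1,

$$(\widehat U,\widehat S,\widehat\Delta)/b=(U,S,\Delta)+o_p(1).$$

By (C.1), rejection implies that $\widehat\Delta/b\le(|\widehat U|+C\widehat S)/(Kb)=o_p(1)$. Hence there is $\delta_N\to0$ such that the probability of rejecting outside $\mathcal G$ tends to zero. Proposition 1 therefore applies.

Fix $\tau'\in[0,\ell_\alpha)$. Rejection implies that $U\ge\rho^2g(\tau')+Sz(\alpha e^{\tau'})-o_p(1)$. Applying the proposition to the corresponding closed half-planes gives

$$\alpha^*\le e^{-\tau}{\rm pr}\{\theta+\sigma\mathcal Z\ge\rho^2g(\tau')+\sigma z(\alpha e^{\tau'})\}.$$

In particular, $\tau<\ell_\alpha$. If $\sigma>0$, the choice $\tau'=\tau$ gives $\alpha^*\le\alpha$. If $\sigma=0$ and $\rho>0$, any $\tau'>\tau$ gives $\alpha^*=0$.

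The remaining case $\sigma=\rho=0$ cannot occur. Indeed, if $\rho=0$, then $E(S^2)=1$ eventually, and the Efron–Stein inequality gives

$${\rm var}(S^2)\le C\sum_iE\Big(\langle\xi_i,\Sigma\xi_i\rangle^2+\sum_ja_{ij}^4\Big)\le C\rho_N^2\to0 .$$

Proposition 1 with $\mathcal C=\mathbb R\times[1/2,\infty)$ then gives $\sigma\ge1/2$. In every case we have a contradiction. ∎

*Proof of Theorem 2.* In (i), Lemmas 1 and 2 and (C.1) give $\widehat U=t^2\{1+o_p(1)\}$ and $c_\alpha(\widehat S)+K\widehat\Delta=o_p(t^2)$. In (ii), $\|\Sigma\|\le C\eta v$. The same lemmas show that $(\widehat U-t^2)/v$ is asymptotically standard normal, $\widehat S=v+o_p(v)$, and $K\widehat\Delta=o_p(v)$. The Lipschitz property of $c_\alpha$ completes the proof. ∎

### D. Proofs of Theorems 3 and 4 and Corollary 1

We place a random-sign prior of the kind used by Ingster and Suslina (2003) around $(F^\tau,G^0)$. In this appendix, we no longer take $H_k$ to be uniform.

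**Lemma 5.** *Fix $\tau\ge0$, $\omega'>\omega\ge0$ and $a\in(0,1)$. Suppose that $t_0^2\le\{1+o(1)\}(\tau^2+s\omega)$, and that either $\tau=0$ or $\liminf s>0$. If $\limsup E_{F^\tau,G^0}(\phi)\le a$, then*

$$\limsup\inf_{\mathcal P(t_0)}E(\phi)\le\Phi\{\omega'-z(a)\}.$$

*Proof.* Let $\lambda_j=(\pi j)^{-2}$ and $\Lambda_J=\sum_{j\le J}\lambda_j^2$, which increases to $1/90$. Fix $J$ such that $\omega'(90\Lambda_J)^{1/2}>\omega$. Put $\bar n=mn/N$ and

$$\theta_j^2=\frac{\omega'\lambda_j(2/\Lambda_J)^{1/2}}{\bar n\,p^{1/2}},\qquad f_k(u)=2^{1/2}\sum_{j\le J}\sigma_{kj}\theta_j\cos(\pi ju),$$

where the $\sigma_{kj}$ are independent random signs. Let $G_k$ have density $1-(m/N)f_k$ on $[0,1]$. Let $F_k$ be the image of the law with density $1+(n/N)f_k$ under $u\mapsto\varepsilon+(1-\varepsilon)u$, where $\varepsilon=\tau/m$. Take $F$ and $G$ to be the product laws.

Write $h(u)=F^\tau_k(u)-u$ and $\Psi_k(u)=\int_0^uf_k$. Then

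$$F_k-G_k=h+\Psi_k+O(\varepsilon\|\theta\|),\qquad\int h^2=\varepsilon^2/3,\qquad\int\Psi_k^2=\sum_j\lambda_j\theta_j^2 .$$

Because $\int(F_k-G_k)^2d(F_k-G_k)=0$, we may compute $Q$ using $dG_k=\{1+o(1)\}du$. The cross terms $\int h\Psi_k$ are independent and centered, so their average is $O_p(\varepsilon\|\theta\|p^{-1/2})$. Consequently,

$$t^2(F,G)=\{1+o_p(1)\}\{\tau^2+s\omega'(90\Lambda_J)^{1/2}\},$$

and the prior probability of $\mathcal P(t_0)$ tends to one.

The likelihood ratio of the mixture to $(F^\tau,G^0)$ is $\prod_kL_k$. Under the latter pair, the $L_k$ are independent and identically distributed with mean one. For $r=2,3,4$, take independent copies $f^{(1)},\dots,f^{(r)}$ of $f_1$. Then $E(L_1^r)=E\{(1+b)^m(1+b')^n\}$, where

$$b=\int\prod_l\{1+(n/N)f^{(l)}\}-1,\qquad b'=\int\prod_l\{1-(m/N)f^{(l)}\}-1 .$$

Put $y=mb+nb'$. Then $E(y)=0$ and $y=\bar n\sum_{l<l'}\int f^{(l)}f^{(l')}+o(p^{-1/2})$. Uniformly in the signs, $(1+b)^m(1+b')^n=1+y+y^2/2+o(1/p)$. Hence

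$$E(L_1^r)=1+\binom r2\omega'^2/p+o(1/p).$$

It follows that $p\,{\rm var}(L_1)\to\omega'^2$ and $pE(L_1-1)^4\to0$. By Lyapunov's theorem and a Taylor expansion, $\sum\log L_k$ is asymptotically normal with mean $-\omega'^2/2$ and variance $\omega'^2$. The Neyman–Pearson lemma and Le Cam's third lemma bound the limiting average power by $\Phi\{\omega'-z(a)\}$. ∎

*Proof of Theorem 3.* The upper bound follows from Lemma 5 with $\tau=0$, $a=\alpha$ and $\omega'\downarrow\omega$.

The permutation test has level $\alpha$ for (1.1). Its permuted statistic is $\mathbf w_\pi^{\rm T}\widehat{\mathbf B}\mathbf w_\pi$. The permutation variance formula of Daniels (1944), applied to the U-centered matrix $\widehat{\mathbf B}$, states that

$$E_\pi\Big(\sum_{i\ne j}M_{\pi(i)\pi(j)}\widehat B_{ij}\Big)^2=\frac{2\|\mathcal U\mathbf M\|_F^2\|\widehat{\mathbf B}\|_F^2}{N(N-3)}\tag{D.1}$$

for every symmetric $\mathbf M$ with zero diagonal.

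Take any sequence in $\mathcal P(t_0)$. We may assume that $t^2/s\to\omega^*\in[\omega,\infty]$. If $\omega^*=\infty$, then (D.1) and Lemma 3 show that the permutation quantile is $o_p(t^2)$, so the power tends to one.

Suppose that $\omega^*<\infty$. Let the $w_i'$ be independent, equal to $1$ with probability $m/N$ and to $-m/n$ otherwise. They have mean zero and variance $m/n$. Construct $\mathbf w_\pi$ from $\mathbf w'$ by changing a uniformly chosen set of the excess labels. This set has size $O_p(N^{1/2})$. Conditionally on the number of positive $w_i'$, (D.1) gives

$$\mathbf w_\pi^{\rm T}\widehat{\mathbf B}\mathbf w_\pi-\mathbf w'^{\rm T}\widehat{\mathbf B}\mathbf w'=O_p(N^{-1/4}\|\widehat{\mathbf B}\|_F).$$

The trace of the fourth power of $(w_i'w_j'\widehat B_{ij})$ is at most $\|\widehat{\mathbf B}\|^2\|\widehat{\mathbf B}\|_F^2$, which is $o_p(s^4)$ by Lemma 3. The conditional variance of $\mathbf w'^{\rm T}\widehat{\mathbf B}\mathbf w'$ is $2(m/n)^2\|\widehat{\mathbf B}\|_F^2=s^2\{1+o_p(1)\}$. De Jong's theorem, applied conditionally on the data, shows that the permutation quantile is $s\{z(\alpha)+o_p(1)\}$. By Lemma 3, the power tends to $\Phi\{\omega^*-z(\alpha)\}\ge\Phi\{\omega-z(\alpha)\}$. ∎

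*Proof of Theorem 4.* We begin with the upper bounds. In (i), use $\beta_2\le\beta_1$. In (ii), use (1.3) and Lemma 5 with $\tau=\tau_0$, $a=\alpha e^{\tau_0}$ and $\omega=(t_0^2-\tau_0^2)/s_0$. Letting $\omega'\downarrow\omega$ gives

$$\limsup\beta_2(t_0)\le\Phi\{\omega-z(\alpha e^{\tau_0})\}=\Phi[\{t_0^2-c_\alpha(s_0)\}/s_0].$$

This is less than $\lim\beta_1(t_0)$, because $c_\alpha(s_0)>s_0z(\alpha)$. In (iii), use (1.3) with $\tau=t_0$, noting that $(F^{t_0},G^0)\in\mathcal P(t_0)$.

For the lower bounds, a test of size $\alpha+o(1)$ can be multiplied by a factor $1-o(1)$ to obtain level $\alpha$. By Theorem 1, we may therefore use $\phi_\alpha$. In (i) and (ii), Lemma 3 shows that its power along any sequence in $\mathcal P(t_0)$ is $\Phi[\{t^2-c_\alpha(s)\}/s]+o(1)$. This increases with $t$ and matches the upper bounds at $t=t_0$.

In (iii), the constant test settles the case $t_0\to0$. For fixed $t_0$, choose $\tau\in(0,\ell_\alpha]$ with $g(\tau)<t_0^2$, and put $\alpha'=e^{-\tau}$. By Theorem 1, the randomized test $(\alpha/\alpha')\phi_{\alpha'}$ has asymptotic level $\alpha$. By Lemma 3(a) and (C.1), $E(\phi_{\alpha'})\to1$ uniformly on $\mathcal P(t_0)$. Hence $\liminf\beta_2(t_0)\ge\alpha e^\tau$. If $t_0\ge2/3$, let $\tau\uparrow\min(t_0,\ell_\alpha)$. If $t_0>\ell_\alpha$, we can take $\tau=\ell_\alpha$, which gives $\phi_\alpha$ itself. If $t_0<2/3$, letting $\tau\uparrow3t_0^2/2$ gives the bound quoted in Section 4. ∎

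*Proof of Corollary 1.* By Lemma 3 and the proof of Theorem 3, either test has limiting power $\Phi\{\tau^2/s_0-z(\alpha)\}$ at $(F^\tau,G^0)$. This limit is one if $s_0=0$. The mixture leading to (1.3) shows that the size is asymptotically at least $e^{-\tau}$ times this power. The supremum over $\tau$ exceeds $\alpha$ by the definition of $s_\alpha$, and equals one when $s_0=0$. ∎
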